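# State merging in nondeterministic probabilistic tree automata: sharp bounds for Dietze's conjecture

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tree automata, State merging, Maximum likelihood, Ambiguity, Undecidability

**Abstract.** Björklund proved Dietze's conjecture that merging states of a tree automaton $M$ cannot raise the maximum likelihood of a corpus accepted by $M$, provided that $M$ and the merged automaton $M^\sim$ are bottom-up deterministic. She left the nondeterministic case open. We show that the conjecture fails in that case and prove sharp inequalities that replace it. Suppose that the accepting runs of $M^\sim$ on the corpus lift to $M$, as they do whenever $M^\sim$ is unambiguous. If $M$ is $k$-ambiguous, merging gains at most a factor $k$ per tree. For arbitrary $M$, it gains at most a factor $1+\lambda/2$ per node, where $\lambda$ is the spectral radius of a graph that records the nondeterminism within the merged classes. Each bound contains Björklund's theorem, both constants are optimal, and the lifting hypothesis cannot be dropped. We also show that it is undecidable whether a given merge raises the likelihood of some corpus, even if $M^\sim$ has one state.

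## 1. Introduction

A probabilistic grammar or automaton is often learnt in two alternating steps. One changes the unweighted structure, and the other fits weights to a corpus. Stolcke and Omohundro [14] change the structure by merging states, while Petrov et al. [10] combine merges with splits. Dietze and Nederhof [7] studied merging for bottom-up deterministic tree grammars, and Dietze [6] gave a formal account of splitting and merging for weighted tree automata.

One expects a merge to give up some fit to the data in return for a smaller model. Dietze made this precise [6, Conjecture 6.2.2]: if $M$ accepts the corpus, and both $M$ and the merged automaton $M^\sim$ are bottom-up deterministic, then the best weights for $M^\sim$ do no better than the best weights for $M$. Björklund [1] proved the conjecture by copying weights from $M^\sim$ to $M$ and renormalising them. She showed that her construction breaks down under nondeterminism, and asked whether the theorem survives. To our knowledge, hers is the strongest previous result on the question.

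We answer the question negatively. Merging can improve the likelihood as soon as either automaton has two accepting runs on some trees, even if the other is deterministic. Our main theorem determines how large the improvement can be when $M^\sim$ is unambiguous or, more generally, when merging creates no new accepting runs on the corpus. For $k$-ambiguous $M$, the optimal bound is a factor $k$ per tree, so Dietze's inequality holds unchanged for unambiguous automata. For arbitrary $M$, we obtain a spectral bound per node that equals $1$ in the deterministic case. When at most $b$ states are merged into each class, it yields the optimal constant $(b+1)/2$.

The bound per tree is a short adaptation of Björklund's argument. The bound per node needs a different method, in which we choose one canonical lift of each run and train $M$ on these lifts. The central step is a packing inequality for the transitions that canonical lifts can use. Several ingredients have classical models. Selecting a run through the subset construction goes back to Schützenberger (see [13]). Counting boxes by their least corners resembles Kalai's counting of the faces of a simple polytope [8]. We also use Plackett–Luce random orders [11] and the lower bound behind the EM algorithm [5].

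Finally, we show that no decidable condition describes exactly the merges that satisfy Dietze's inequality for all corpora. The closest result here is due to Paul et al. [9]. They prove it undecidable whether the choices of a nondeterministic automaton can be randomised so that every word of its language is accepted with at least a given probability. Like them, we use probe words to fix the weights and a deterministic component to absorb irrelevant words. In our setting the weights are generative and are chosen anew for each corpus, so they have to be fixed through relative frequencies.

Section 2 collects notation and standard facts. Section 3 states and proves the bounds, and Section 4 shows that they are sharp and need their hypothesis. Section 5 proves undecidability, and Section 6 concludes.

## 2. Preliminaries

**Trees.** We write $[n]=\{1,\dots,n\}$. The set of finite trees over a ranked alphabet $\Sigma$ is $T_\Sigma$. A tree $t$ has $|t|$ nodes, and the children of a node $v$ are $v1,v2,\dots$.

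**Automata.** An *automaton* $M=(Q,\Sigma,F,\delta)$ has a finite set $Q$ of states, a set $F\subseteq Q$ of final states, and a set $\delta$ of transitions $(q_1\cdots q_d,\sigma,q)$, where $\sigma$ has rank $d$. We call $q_1,\dots,q_d$ the *sources* and $q$ the *target*. We assume that every state is the target of a transition, since otherwise $M$ has no probabilistic version.

A *run to $q$* on $t$ labels the nodes of $t$ with states so that a transition applies at each node and the root has label $q$. It is *accepting* if $q\in F$. Runs on different trees are regarded as different. The automaton is *deterministic* if the sources and the symbol of a transition determine its target. It is *$k$-ambiguous* if every tree has at most $k$ accepting runs, and *unambiguous* if it is $1$-ambiguous.

To treat final states and transitions alike, we introduce a dummy state $\top$ and, for each $q\in F$, a *final rule* with source $q$ and target $\top$. A *rule* is a transition or a final rule. Every accepting run is given an *extra node* above the root, labelled $\top$, at which a final rule applies. This node is not counted in $|t|$.

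**Weights.** A *weighting* $\nu$ assigns a nonnegative real to each rule. The weight $\nu(r)$ of a run is the product of the weights of the rules at its nodes. The weight $\nu(t)$ of a tree is the sum over its accepting runs, and $Z(\nu)=\sum_t\nu(t)$.

A weighting is *subnormalised* if, for every $q\in Q\cup\{\top\}$, the rules with target $q$ have total weight at most $1$. Induction on height then gives $Z(\nu)\le1$. It is *probabilistic* if all these totals equal $1$ and $Z(\nu)=1$. The probabilistic weightings form the set $prob(M)$ of [1].

**Corpora.** A *corpus* is a map $\mathcal C\colon T_\Sigma\to\mathbb R_{\ge0}$ with finite nonempty support. It is *accepted* by $M$ if every tree in its support is. For such a corpus, put

$$|\mathcal C|=\sum_t\mathcal C(t),\qquad \|\mathcal C\|=\sum_t\mathcal C(t)\,|t|,\qquad \mathrm L(\mathcal C\mid M)=\sup_{\nu\in prob(M)}\prod_t\nu(t)^{\mathcal C(t)},$$

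with $0^0=1$.

We need two standard facts. The second is the renormalisation used in [1,2].

**Lemma 2.1 (Gibbs' inequality, see [4]).** Let $n_1,\dots,n_j>0$ have sum $n$, and let $\beta_1,\dots,\beta_j\ge0$ have sum at most $1$. Then $\prod_i\beta_i^{n_i}\le\prod_i(n_i/n)^{n_i}$, with equality only if $\beta_i=n_i/n$ for all $i$.

**Lemma 2.2.** If $0<Z(\nu)<\infty$, there is a $\nu'\in prob(M)$ with $\nu'(t)=\nu(t)/Z(\nu)$ for all $t$.

*Proof.* Call a rule or state *useful* if it occurs in an accepting run of positive weight. We may set the weights of all other rules to zero. Let $\theta(q)$ be the total weight of the runs to $q$, and let $\theta(\top)=Z(\nu)$. For useful $q$, the value $\theta(q)$ is positive. It is also finite, because the runs to $q$ can be substituted into a fixed accepting context of positive weight.

For a rule $e$ with sources $q_1,\dots,q_d$ and useful target $q$, let
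$$\nu'(e)=\nu(e)\,\theta(q_1)\cdots\theta(q_d)/\theta(q).$$
These weights sum to $1$ for each useful target. For every other target, choose any weights that sum to $1$.

On an accepting run $r$ with $\nu(r)>0$, the factors cancel to give $\nu'(r)=\nu(r)/Z(\nu)$. If $\nu(r)=0$, a topmost rule of weight zero in $r$ has a useful target, so $\nu'(r)=0$. □

It follows that $\mathrm L(\mathcal C\mid M)$ is also the maximum likelihood over the compact set of subnormalised weightings. In particular, it is positive and attained in $prob(M)$.

Given a finite family of accepting runs with multiplicities, let $n(e)$ be the total number of uses of the rule $e$, and let $n(q)$ be the sum of $n(e)$ over the rules with target $q$. The *relative frequency* of a rule $e$ with target $q$ is $n(e)/n(q)$, or $0$ if $e$ is unused. If each tree $t$ of the corpus has only one accepting run, counted $\mathcal C(t)$ times, then relative frequencies attain $\mathrm L(\mathcal C\mid M)$ by Lemma 2.1 (cf. [3]).

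## 3. Dietze's conjecture without determinism

We first define merging and the quantities that control its effect.

**Definition 3.1 (Merging).** Let $\sim$ be an equivalence relation on $Q$, and let $\top$ form a class by itself. Replacing states by their classes turns a rule $e$ into its *image* $e^\sim$. The automaton $M^\sim$ has state set $Q/{\sim}$, and its rules are these images. A *lift* of an accepting run $\rho$ of $M^\sim$ is an accepting run of $M$ on the same tree whose image is $\rho$.

Let $\mathcal C$ be accepted by $M$. The merge is *faithful on $\mathcal C$* if every accepting run of $M^\sim$ on a tree in the support of $\mathcal C$ has a lift. Its *gain* is
$$\operatorname{gain}(\mathcal C)=\mathrm L(\mathcal C\mid M^\sim)\,/\,\mathrm L(\mathcal C\mid M).\qquad\Diamond$$

If $M^\sim$ is unambiguous, the merge is faithful on every corpus accepted by $M$.

**Definition 3.2 (Overlap graph).** The *overlap graph* has vertex set $Q$. Distinct states $p,q$ are adjacent if $p\sim q$ and some tree has both a run to $p$ and a run to $q$. We denote the largest eigenvalue of its adjacency matrix by $\lambda$. ◊

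**Theorem 3.1.** Let $M$ be an automaton, $\mathcal C$ a corpus accepted by $M$, and $\sim$ an equivalence relation whose merge is faithful on $\mathcal C$.

(a) If $M$ is $k$-ambiguous, then
$$\mathrm L(\mathcal C\mid M^\sim)\le k^{|\mathcal C|}\cdot\mathrm L(\mathcal C\mid M).$$

(b) Whatever the ambiguity of $M$,
$$\mathrm L(\mathcal C\mid M^\sim)\le(1+\lambda/2)^{\|\mathcal C\|}\cdot\mathrm L(\mathcal C\mid M).$$
In particular, if every class has at most $b$ states, the gain is at most $((b+1)/2)^{\|\mathcal C\|}$.

The constants $k$, $1+\lambda/2$ and $(b+1)/2$ are optimal for all integers $k\ge1$, $\lambda\ge0$ and $b\ge1$, even among merges with deterministic $M^\sim$.

If $M$ and $M^\sim$ are deterministic, then the merge is faithful, $k=1$ and $\lambda=0$. Each part therefore contains [1, Theorem 3.1]. The next example shows how a gain can arise.

**Example 3.2.** Let $M$ have states $q_1,q_2,q_3$, a final state $f$, and the transitions $(\epsilon,a_i,q_j)$ and $(q_j,g_i,f)$ for distinct $i,j\in[3]$. It accepts all nine trees $g_i[a_j]$, with two runs if $i=j$ and one otherwise.

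Let $\mathcal C$ give weight $1$ to the six trees with $i\ne j$. Their runs use every transition once, so the optimal weights give each of them probability $\frac16\cdot\frac12=\frac1{12}$. Merging $q_1,q_2,q_3$ gives a deterministic automaton for the same language, in which each tree receives $\frac19$. The gain is $(4/3)^6$. It arises because $M$ pays twice for each tree outside the corpus. ◊

We now prepare the proof of (b). Write $\kappa=1+\lambda/2$, and fix a linear order on the rules of $M$.

**Definition 3.3 (Boxes).** Let $E$ be a rule of $M^\sim$ with sources $P_1,\dots,P_d$, and let $D_E$ be the set of rules of $M$ with image $E$. We identify a rule in $D_E$ with the pair $(x,y)$ of its source tuple and its target.

A *box* is a product $B=S_1\times\dots\times S_d$, where each $S_i\subseteq P_i$ is a clique of the overlap graph. For $d=0$, the only box consists of the empty tuple. Put
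$$D_E(B)=\{y\mid (x,y)\in D_E\text{ for some }x\in B\}.$$
The box $B$ *selects* $(x,y)$ if this is the least rule in $D_E$ with target $y$ and source tuple in $B$. ◊

We extend a function $\omega$ on states to tuples by multiplication, and to sets of states or tuples by summation.

**Lemma 3.3 (Packing inequality).** Let $\omega\colon Q\cup\{\top\}\to\mathbb R_{\ge0}$ satisfy $\sum_{q\in P}\omega(q)^2\le1$ for every class $P$. Let $E$ have $d$ sources, and let $D'\subseteq D_E$. Suppose that every $e=(x,y)\in D'$ has $\omega(y)>0$ and is selected by a box $B_e$. Then
$$\sum_{e=(x,y)\in D'}\omega(x)\,\omega(B_e)\,\frac{\omega(y)}{\omega(D_E(B_e))}\le\kappa^d.$$

*Proof.* Give each target $y$ with $\omega(y)>0$ an independent exponential random variable of rate $\omega(y)$. Order the targets by increasing value, placing those of weight zero last. Let $\preceq$ order $D_E$ first by target and then by the fixed order on rules.

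Call $e=(x,y)\in D'$ a *winner* if $y$ comes first in $D_E(B_e)$. This has probability $\omega(y)/\omega(D_E(B_e))$. By linearity of expectation, it suffices to prove that for every outcome,
$$\sum_{\text{winners }e=(x,y)}\ \sum_{z\in B_e}\omega(x)\,\omega(z)\le\kappa^d.\tag{1}$$

A winner $e$ is the $\preceq$-least rule in $D_E$ with source tuple in $B_e$. To a pair $(e,z)$ in (1), assign the sequence of sets
$$(\{x_1,z_1\},\dots,\{x_d,z_d\}).$$
This assignment is injective. Indeed, suppose that $(e',z')$ with $e'=(x',y')$ gives the same sequence. Then $x'\in\prod_i\{x_i,z_i\}\subseteq B_e$, so $e\preceq e'$. By symmetry, $e=e'$. Hence $x=x'$, and then $z=z'$.

Each set $\{x_i,z_i\}$ is a vertex or an edge of the overlap graph within $P_i$. The left-hand side of (1) is therefore at most
$$\prod_{i\in[d]}\Big(\sum_{p\in P_i}\omega(p)^2+\sum_{\text{edges }\{p,q\}\subseteq P_i}\omega(p)\,\omega(q)\Big).$$
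In each factor, the first sum is at most $1$. The second is half the quadratic form of the adjacency matrix at a vector of norm at most $1$, so it is at most $\lambda/2$. □

**Definition 3.4 (Canonical lift).** Let $\rho$ be an accepting run of $M^\sim$ that has a lift, and let $E_v$ be its rule at the node $v$. Working upwards, define
$$B_v=S_{v1}\times\dots\times S_{vd},\qquad S_v=D_{E_v}(B_v),$$
where $d$ is the number of children of $v$. The states in $S_v$ are equivalent and are all reached on the subtree at $v$, so each $B_v$ is a box. At the extra node, $S_v=\{\top\}$, since $\rho$ has a lift.

Now work downwards, starting with the state $\top$ at the extra node. Given the state $x_v\in S_v$, let $e_v\in D_{E_v}$ be the rule with target $x_v$ that $B_v$ selects, and let $x_{v1},\dots,x_{vd}$ be its sources. The resulting run $\hat\rho$ is the *canonical lift* of $\rho$. ◊

**Lemma 3.4.** Let $\Omega$ be a finite nonempty set of accepting runs of $M^\sim$ that have lifts, with multiplicities $m(\rho)>0$. Put $N=\sum_\rho m(\rho)|t_\rho|$, where $t_\rho$ is the tree of $\rho$. Let $\nu$ be given by the relative frequencies in the canonical lifts. Then, for every subnormalised weighting $w$ of $M^\sim$,
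$$\prod_{\rho\in\Omega}\nu(\hat\rho)^{m(\rho)}\ge\kappa^{-N}\prod_{\rho\in\Omega}w(\rho)^{m(\rho)}.$$

*Proof.* Let $n(e)$ and $n(q)$ be the counts in the canonical lifts. The counts in $\Omega$ are then $n(E)=\sum_{e\in D_E}n(e)$ and $n(P)=\sum_{q\in P}n(q)$. Below, products over rules range over those with positive count, and $q_e$ denotes the target of $e$.

Put $\mu(q)=n(q)/n([q]_\sim)$, or $\mu(q)=0$ if $n(q)=0$. Then $\omega=\sqrt\mu$ satisfies the hypothesis of Lemma 3.3, and $\omega(\top)=1$.

To a node $v$ of a canonical lift, with $d$ children, assign the *score*
$$\kappa^{-d}\,\frac{\omega(x_v)}{\omega(S_v)}\prod_{i\in[d]}\omega(x_{vi})\,\omega(S_{vi}).$$
This is well defined because $\omega(S_v)\ge\omega(x_v)>0$. Let $\beta(e)$ be the largest score of a node at which $e$ is used, and let $B_e$ be the box at such a node. By Lemma 3.3, the values $\beta(e)$ sum to at most $1$ over each $D_E$.

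Multiply the scores of all nodes of one lift, including the extra node. Each ordinary node $v$ contributes $\omega(x_v)/\omega(S_v)$ to its own score, and $\kappa^{-1}\omega(x_v)\omega(S_v)$ to that of its parent. Together these give $\mu(x_v)/\kappa$. At the extra node, $\omega(x_v)/\omega(S_v)=1$. Applying Lemma 2.1 to each $D_E$, we obtain
$$\prod_e\Big(\frac{n(e)}{n(e^\sim)}\Big)^{n(e)}\ \ge\ \prod_e\beta(e)^{n(e)}\ \ge\ \kappa^{-N}\prod_e\mu(q_e)^{n(e)}.\tag{2}$$

Writing $P_E$ for the target of $E$, we conclude that
$$\begin{aligned}
\prod_e\nu(e)^{n(e)}&=\prod_e\Big(\frac{n(e)}{n(e^\sim)}\cdot\frac1{\mu(q_e)}\cdot\frac{n(e^\sim)}{n([q_e]_\sim)}\Big)^{n(e)}&&\text{by the definitions of }\nu\text{ and }\mu\\
&\ge\kappa^{-N}\prod_E\Big(\frac{n(E)}{n(P_E)}\Big)^{n(E)}&&\text{by (2)}\\
&\ge\kappa^{-N}\prod_Ew(E)^{n(E)}&&\text{by Lemma 2.1.}
\end{aligned}$$
This is the claimed inequality, with its factors grouped by rule. □

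**Proof of Theorem 3.1.** Let $w\in prob(M^\sim)$ attain $\mathrm L(\mathcal C\mid M^\sim)$. Then $w(t)>0$ on the support of $\mathcal C$.

(a) Put $\nu(e)=w(e^\sim)$. Every accepting run of $M^\sim$ has at most $k$ lifts, so $Z(\nu)\le k$. By faithfulness, $\nu(t)\ge w(t)$ on the support of $\mathcal C$. Lemma 2.2 yields a probabilistic weighting of $M$ that gives each such tree at least $w(t)/k$.

(b) Let $\Omega_t$ be the set of accepting runs of $M^\sim$ on $t$ with positive weight. Apply Lemma 3.4 to the union of the sets $\Omega_t$ with $\mathcal C(t)>0$, taking
$$m(\rho)=\mathcal C(t)\,w(\rho)/w(t)\qquad(\rho\in\Omega_t).$$
Then $N=\|\mathcal C\|$. Distinct runs have distinct lifts, so the weighted AM–GM inequality gives
$$\frac{\nu(t)}{w(t)}\ \ge\sum_{\rho\in\Omega_t}\frac{w(\rho)}{w(t)}\cdot\frac{\nu(\hat\rho)}{w(\rho)}\ \ge\prod_{\rho\in\Omega_t}\Big(\frac{\nu(\hat\rho)}{w(\rho)}\Big)^{w(\rho)/w(t)}.$$
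Raise this to the power $\mathcal C(t)$ and multiply over $t$. By Lemma 3.4, the result is at least $\kappa^{-\|\mathcal C\|}$. Since $\nu$ is subnormalised, the bound follows.

If every class has at most $b$ states, the overlap graph has maximum degree at most $b-1$, so $\lambda\le b-1$. Optimality is proved in Examples 4.1 and 4.2. □

## 4. Limitations

We first show that the constants in Theorem 3.1 cannot be lowered. In this section, $f$ is the only final state, and every tree in the support of a corpus has weight $1$.

**Example 4.1 (The constant $k$).** Let $m\ge2$. Take states $r,p_1,\dots,p_m,f$, and leaf transitions $(\epsilon,a_j,r)$ and $(\epsilon,a_j,p_j)$ for $j\in[m]$. For a symbol $g$ of rank $2k$, add the transitions
$$(r^{2i-2}\,p_j\,p_{j'}\,r^{2k-2i},\ g,\ f)\qquad(i\in[k],\ j\ne j').$$
View the leaves below $g$ as $k$ consecutive pairs. A tree has one accepting run for each pair with unequal symbols, so $M$ is $k$-ambiguous.

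Let $\mathcal C$ consist of all trees with exactly one unequal pair. These have unique runs, so relative frequencies are optimal. By symmetry, they are $1/(km(m-1))$ for transitions into $f$, $1/m$ for those into $r$, and $1$ for those into $p_j$. Each corpus tree receives $m^{-(2k-2)}/(km(m-1))$.

Merging all states except $f$ gives a deterministic automaton in which each corpus tree receives $m^{-2k}$. Hence
$$\operatorname{gain}(\mathcal C)^{1/|\mathcal C|}=k(1-1/m),$$
which tends to $k$ as $m\to\infty$. ◊

**Example 4.2 (The constant $1+\lambda/2$).** Fix $b,\ell\ge1$, and put $d=\ell b(b+1)/2$. Let $J\subseteq[b]^d$ consist of the sequences in which each $s\in[b]$ occurs exactly $s\ell$ times, that is, with frequency $p_s=2s/(b(b+1))$.

The state set is $[b]\cup\{f\}$. For each nonempty $S\subseteq[b]$, there is a leaf symbol $a_S$ with transitions $(\epsilon,a_S,q)$ for $q\in S$. For each tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $[b]$, there is a symbol $g_\pi$ of rank $d$ with transitions
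$$(\pi_1(j_1)\cdots\pi_d(j_d),\ g_\pi,\ f)\qquad(j\in J).$$
Merge the states in $[b]$. Then $M^\sim$ is deterministic. The leaf $a_{[b]}$ makes $[b]$ a clique, so $\lambda=b-1$.

Let $\mathcal C$ consist of the trees
$$t_{\pi,j}=g_\pi\big[a_{\pi_1([j_1])},\dots,a_{\pi_d([j_d])}\big]$$
for all $\pi$ and all $j\in J$. An accepting run on $t_{\pi,j}$ corresponds to a sequence $j'\in J$ with $j'_i\le j_i$ for all $i$. All sequences in $J$ have the same sum, so $j'=j$. Relative frequencies are therefore optimal for both automata.

A root transition has relative frequency $1/((b!)^d|J|)$ in $M$ and $1/(b!)^d$ in $M^\sim$. By symmetry, each state in $[b]$ labels a fraction $1/b$ of all leaves, and the occurrences of $a_S$ are divided equally among the states in $S$. A transition on $a_S$ thus has $b/|S|$ times the relative frequency of its image. The ratio of the probabilities of $t_{\pi,j}$ in $M^\sim$ and in $M$ is therefore
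$$|J|\prod_{i\in[d]}\frac{j_i}b=\Big(\frac{b+1}2\Big)^d\cdot|J|\prod_{i\in[d]}p_{j_i}.$$

The quantity $|J|\prod_ip_{j_i}$ is the probability that $d$ independent samples from $(p_s)$ have empirical distribution exactly $(p_s)$. This is at least $(d+1)^{-b}$ [4, Section 11.1]. Each tree has $d+1$ nodes, so
$$\operatorname{gain}(\mathcal C)^{1/\|\mathcal C\|}\ge\Big(\Big(\frac{b+1}2\Big)^d(d+1)^{-b}\Big)^{1/(d+1)}.$$
As $\ell\to\infty$, the right-hand side tends to $(b+1)/2=1+\lambda/2$. ◊

Without faithfulness, both bounds fail for every choice of constants. One merge of two states in a deterministic automaton is enough.

**Example 4.3 (An unfaithful merge).** Let $M$ have the transitions $(\epsilon,c,s)$ and $(\epsilon,c',s')$ and, for $i\in[m]$,
$$(s,h_i,p),\qquad(p,g_i,f),\qquad(s',h_i,p_i),\qquad(p_i,g_i,f).$$
This automaton is deterministic. Let $\mathcal C$ consist of the $2m$ trees $g_i[h_i[c]]$ and $g_i[h_i[c']]$, which together use every transition. Relative frequencies give $1/(2m^2)$ to each tree of the first kind and $1/(2m)$ to each of the second.

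Merging $s$ with $s'$ gives a $2$-ambiguous automaton in which both kinds of tree can pass through $p_i$. Using only these runs, it can give each corpus tree probability $1/(2m)$. The gain is therefore at least
$$m^m=m^{|\mathcal C|/2}=m^{\|\mathcal C\|/6},$$
although $k=1$, $\lambda=0$ and $b=2$ for every $m$. ◊

## 5. Undecidability

Call a merge *safe* if $\operatorname{gain}(\mathcal C)\le1$ for every corpus accepted by $M$. Theorem 3.1 gives sufficient conditions for safety. We now show that no decidable condition is both necessary and sufficient.

**Theorem 5.1.** Let $\Sigma$ consist of two unary symbols $0,1$ and a leaf symbol $\dashv$. Given an automaton $M$ over $\Sigma$, it is undecidable whether merging all its states into one is safe. This remains so under the promise that either the merge is safe, or its gain is unbounded on corpora consisting of one tree of weight $1$.

We reduce from a problem about coin-flipping automata over $\{a,b\}$. Such an automaton has a finite state set $I$, an initial state $i_0$, and a set of accepting states. On reading a letter $x$ in state $i$, it flips a fair coin $o\in\{H,T\}$ and moves to $\tau(i,x,o)$. Let $\varphi(x)$ be the probability that it accepts the word $x$.

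It is undecidable whether some $x$ has $\varphi(x)>1/2$; see [12, Theorem 1], where the result is attributed in essence to Condon and Lipton. By complementation, it is undecidable whether
$$\varphi(x)\ge1/2\quad\text{for all }x\in\{a,b\}^*.\tag{3}$$
The subset construction decides whether $\varphi$ has a zero, so we may assume that $\varphi>0$ everywhere.

We first build a labelled graph $K$, and then encode it in binary.

**Definition 5.1 (The graph $K$).** There are seventeen letters, each with a *mass* $\alpha$:

| Letters | Mass |
|---|---|
| $\#$ | $1/2$ |
| $\triangleright,\ H,\ T$ | $1/4$ |
| $a,\ b,\ +,\ -,\ +',\ -'$ | $1/8$ |
| $\bullet_1,\dots,\bullet_7$ | $1/16$ |

A *trace* is a word in $\triangleright H(\{a,b\}\{H,T\})^*\{+,-\}$. A *test* is a word $\triangleright HHx+$ with $x\in\{a,b\}^*$. Traces and tests are called *special*.

The graph has a *hub* $\star$, and each edge $e$ has a label and a *factor* $u(e)$. There are three parts.

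1. The *simulator* has vertex set $I\times\{H,T\}$. An edge labelled $\triangleright$, of factor $1/4$, leads from $\star$ to $(i_0,H)$. Each vertex $(i,o)$ has:
   - a *marker loop* labelled $o$, of factor $2$;
   - for each $x\in\{a,b\}$ and $o'\in\{H,T\}$, an edge labelled $x$ to $(\tau(i,x,o'),o')$, of factor $1/2$;
   - an edge to $\star$ of factor $2$, labelled $+$ if $i$ is accepting and $-$ otherwise.

2. The *guard* is a complete deterministic word automaton over $\{a,b,H,T\}$ whose state after reading $y$ determines which of $\triangleright y+$ and $\triangleright y-$ are special. We choose it so that its initial state $g_0$ has no incoming transition.

   For each state and each sign $s\in\{+,-\}$, add an edge to $\star$. It is labelled $s'$ if the corresponding words $\triangleright ys$ are special, and $s$ otherwise. Add an edge labelled $\triangleright$ from $\star$ to $g_0$, of factor $2$, and a marker loop labelled $\#$ at $g_0$, of factor $1$. The other edges leaving $g_0$ have factor $1/2$, and all remaining edges have factor $1$.

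3. There are seven loops at $\star$, labelled $\bullet_1,\dots,\bullet_7$, each of factor $1$.

Vertices that cannot be reached from $\star$ are deleted. ◊

For an edge $e$ with label $\gamma$, put $p(e)=u(e)\alpha(\gamma)$. These numbers sum to $1$ at every vertex. The sums are $\frac1{16}+\frac12+\frac7{16}$ at the hub, $\frac12+\frac14+\frac14$ in the simulator, $\frac12+\frac12$ at $g_0$, and $\frac34+\frac14$ elsewhere in the guard. Thus $p$ defines an irreducible Markov chain.

A *tour* is a path from $\star$ to $\star$. An *excursion* is a nonempty tour that does not visit $\star$ in between. The factor of a path is the product of its edge factors, and $U(y)$ is the sum of the factors of all tours labelled $y$. The label of an edge determines whether it enters $\star$. All tours with the same label therefore split into excursions at the same places, and $U$ is multiplicative on labels of tours.

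**Lemma 5.2.**

(i) Every test satisfies $U(\triangleright HHx+)=2\varphi(x)$. If (3) holds, then $U(y)\ge1$ for every label $y$ of a tour.

(ii) There is a word $y_0$ that labels exactly one tour. This tour has factor $1$ and uses every edge. At each vertex, it uses the outgoing edges with relative frequencies $p(e)$.

*Proof.* (i) Every excursion through the guard has factor $1$. None of these excursions has a special label, and they cover all non-special words in $\triangleright\{a,b,H,T\}^*\{+,-\}$.

A trace with $j$ letters from $\{a,b\}$ labels at most one excursion, because it records every coin flip. The factor of that excursion is $\frac14\cdot2\cdot(\frac12\cdot2)^j\cdot2=1$. For a test, summing over the coin flips gives $\frac14\cdot2^2\cdot\varphi(x)\cdot2=2\varphi(x)$. The loops at the hub have factor $1$. The claim follows by multiplicativity.

(ii) Call an excursion *tight* if, whenever it enters a vertex with a marker loop by another edge, it takes that loop exactly once before continuing. A tight excursion is a loop at the hub, is labelled by a trace, or has a label containing $\#$. In each case, it has factor $1$ and is the only tour with its label.

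Run the Markov chain from $\star$ until it first returns, and let $\bar n(e)$ be the expected number of uses of $e$. These numbers are finite, positive and rational. On the edges leaving any one vertex, they are proportional to $p$.

Every marker loop has probability $1/2$. Conditional on the sequence of non-marker edges, the number of repetitions at each opportunity is therefore geometric with mean $1$. Replacing each of these numbers by exactly $1$ produces a random tight excursion with the same expected count vector $\bar n$.

The mean of an integrable random vector in finite dimension lies in the convex hull of its values. Hence $\bar n$ is a finite convex combination of count vectors of tight excursions. The coefficients can be taken rational, since they solve a linear system with rational data. Clear denominators, and concatenate the excursions with the resulting multiplicities. □

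The binary encoding uses the pairs $01$ and $10$, as in von Neumann's treatment of a biased coin [15].

**Definition 5.2 (The automaton $M$).** A *block* consists of seventeen pairs of bits, one pair for each letter. For a letter $\gamma$ of mass $2^{-c}$, let $W_\gamma$ be the set of words of $c$ blocks in which every pair belonging to $\gamma$ is $01$ or $10$. These words have length $\ell_\gamma=34c$, and $|W_\gamma|=\alpha(\gamma)2^{\ell_\gamma}$.

Replace each edge $e$ of $K$, labelled $\gamma$, by a *chain* with fresh inner vertices that spells $W_\gamma$. The chain is a series of binary choices. It has two parallel edges for each unrestricted bit, and two internally disjoint paths $01$ and $10$ for each restricted pair.

Identify a word $z_1\cdots z_n$ with the tree $z_1[\cdots z_n[\dashv]\cdots]$. Regard an edge from $q$ to $q'$ labelled $j$ as the transition $(q',j,q)$. Add the transition $(\epsilon,\dashv,\star)$ and make $\star$ the only final state. The accepting runs of the resulting automaton $M$ are its tours. ◊

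Each letter $\gamma$ has two *code words* in $W_\gamma$. The first has $01$ in the pairs of $\gamma$ and $00$ in all others. The second is its bitwise complement. Together they use every edge of a chain for $\gamma$ exactly once.

No chain for another letter can read a block of these code words. The tours of $M$ on a concatenation of code words therefore correspond bijectively to the tours of $K$ on the encoded word.

**Proof of Theorem 5.1.** Suppose first that (3) holds. Let $w\in prob(M^\sim)$ give weights $w_0$, $w_1$ and $1-s$ to the symbols $0$, $1$ and $\dashv$, where $s=w_0+w_1$. Since $Z(w)=1$, we have $s<1$.

Copy these weights to $M$, and multiply the weights of the two first edges of the chain for $e$ by $u(e)$. Call the result $\nu$. If the label $\gamma$ of $e$ has mass $2^{-c}$, then the paths through its chain have total weight
$$u(e)\,(2w_0w_1)^c\,s^{\ell_\gamma-2c}\le u(e)\,2^{-c}s^{\ell_\gamma}\le s\,p(e).$$
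The tours of $K$ of any fixed length have total probability at most $1$. Hence
$$0<1-s\le Z(\nu)\le(1-s)\sum_{j\ge0}s^j=1.$$

Let $z$ be accepted by $M$. An accepting run on $z$ follows a tour of $K$ with some label $y$. Every tour of $K$ labelled $y$ then gives a different accepting run on $z$. Thus $\nu(z)\ge U(y)w(z)\ge w(z)$ by Lemma 5.2(i). Lemma 2.2 now shows that the merge is safe.

Suppose instead that $\varphi(x)<1/2$ for some $x$. Let $V$ be the compact set of nonnegative edge weightings of $M$ whose outgoing weights sum to at most $1$ at each vertex. For $\nu\in V$, let $\Phi_z(\nu)$ be $2^{|z|}$ times the total weight of the tours on $z$. If $z$ and $z'$ encode labels of tours of $K$, then $\Phi_{zz'}=\Phi_z\Phi_{z'}$.

Define $\nu_0\in V$ on the chain for $e$ as follows. Each of the two first edges has weight $p(e)/2$, each later alternative has weight $1/2$, and each forced edge has weight $1$. Every path through this chain then has weight $p(e)/|W_\gamma|=u(e)2^{-\ell_\gamma}$. Consequently, $\Phi_z(\nu_0)=U(y)$ whenever $z$ encodes $y$.

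Let $z_0$ be the encoding of $y_0$ by first code words, followed by its encoding by second code words. By Lemma 5.2(ii), $z_0$ has a unique tour, which uses every edge of $M$ and has relative frequencies $\nu_0$. Moreover, $\Phi_{z_0}(\nu_0)=U(y_0)^2=1$. By Lemma 2.1, we have $\Phi_{z_0}\le1$ on $V$, with equality only at $\nu_0$.

Let $z_1$ encode the test $\triangleright HHx+$, which labels a tour because $\varphi(x)>0$. Choose $\eta$ with
$$\Phi_{z_1}(\nu_0)=2\varphi(x)<\eta<1.$$
The compact set $\{\nu\in V\mid\Phi_{z_1}(\nu)\ge\eta\}$ does not contain $\nu_0$. On this set, $\Phi_{z_0}$ is bounded away from $1$ and $\Phi_{z_1}$ is bounded. For large enough $j$, the word $z=z_0^jz_1$ therefore satisfies $\Phi_z\le\eta$ on all of $V$.

Let $\mathcal C_i$ consist of the accepted word $z^i$ with weight $1$, and put $N=i|z|$. Every probabilistic weighting of $M$ restricts to an element of $V$, so
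$$\mathrm L(\mathcal C_i\mid M)\le\eta^i2^{-N}.$$
In $M^\sim$, give weight $1/(N+1)$ to the leaf and $N/(2(N+1))$ to each bit. This shows that $\mathrm L(\mathcal C_i\mid M^\sim)\ge2^{-N}/(3(N+1))$. Hence
$$\operatorname{gain}(\mathcal C_i)\ge\frac{\eta^{-i}}{3(i|z|+1)}\longrightarrow\infty.$$

The construction of $M$ is effective, so distinguishing the two cases would decide (3). □

## 6. Conclusion

Dietze's inequality extends to unambiguous automata, and it can fail when either $M$ or $M^\sim$ is $2$-ambiguous. For faithful merges, it is the extreme case of two sharp bounds: a factor $k$ per tree and a factor $1+\lambda/2$ per node. Without faithfulness, the gain is not bounded in terms of these parameters. Whether a particular merge can ever improve the likelihood is undecidable.

Two questions remain. Example 4.2 uses symbols of growing rank, and we do not know the best constant per node when the rank is fixed. We also do not know whether safety is decidable when $M$ is deterministic and $M^\sim$ is unrestricted.
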